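\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\mR}{\mathbb R}
\newcommand{\mE}{\mathbb E}
\newcommand{\rd}{\mathrm d}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Nested Polygonal Langevin Algorithms: Polynomial-time global convergence for deep neural networks at every temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Langevin-based algorithms converge globally on nonconvex problems, but the general bounds are exponential in the number of parameters. We remove this dependence for deep networks in the feature-learning (mean-field) scaling. For every fixed depth, temperature and bounded smooth activation, and for arbitrary bounded data, we sample the Gibbs measure to total variation error $\varepsilon$ in time polynomial in the number of parameters, the sample size and $1/\varepsilon$. No convexity, isoperimetry or warm start is assumed. The algorithm, Nested POULA, applies the polygonal scheme of Lim and Sabanis to a soft minimum of the losses of nested subnetworks, and so tempers the width of the network. It also computes the global optimal value of the infinite-width training problem to accuracy $\delta$ in time polynomial in $1/\delta$. By contrast, with two or more hidden layers the usual Langevin diffusion can need time exponential in the width, even if it is tempered over all higher temperatures. The degree of our polynomial depends on the depth and the temperature.
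\end{abstract}

\section{Introduction}

Training a neural network with weight decay is the problem
\[
\text{minimize }\ u(\theta):=R(\theta)+\frac\eta2|\theta|^2,\qquad\theta\in\mR^d,
\]
where the risk $R$ is nonconvex and its gradient may grow faster than linearly. Langevin-based algorithms approach it by sampling a Gibbs measure proportional to $e^{-U}$, where $U$ is a large multiple of $u$. They discretize
\begin{equation}\label{eq:sde}
\rd X_t=-\nabla U(X_t)\,\rd t+\sqrt2\,\rd B_t .
\end{equation}
Lim and Sabanis \cite{LS} introduced polygonal discretizations of \eqref{eq:sde}, among them TheoPouLa. These are stable under super-linear growth, adapt the step size to each coordinate, and converge globally. The constants in their bounds are exponential in a power of $d$, a dependence which they trace to the contraction rate of \eqref{eq:sde}. This leaves a basic question. \emph{Can a Langevin-based algorithm converge globally on a deep network at polynomial cost?}

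We study the question in the mean-field scaling, where the output is an average over $m$ neurons and the inverse temperature is $\beta m$ with $\beta$ fixed. In this scaling the distribution of the hidden features depends on the data, however large $m$ is. With one hidden layer and a convex loss, the risk is convex in the distribution of the neurons, and this leads to a positive answer for every $\beta$ \cite{CNZ,Wang}. A second hidden layer destroys the convexity. We show that \eqref{eq:sde} can then be trapped for a time $e^m$.

Nevertheless, the answer is positive at every depth and every $\beta$. Let $R_k$ be the risk of the subnetwork formed by the first $k$ neurons of each layer. We run TheoPouLa on
\[
\frac{|\theta|^2}2-\log\Big(b_0+\sum_{k=1}^m b_k\,e^{-\beta kR_k(\theta)}\Big),
\]
with weights $b_k$ that the algorithm learns. The resulting Gibbs measure is a mixture, one of whose components is the measure that we want. We prove that the mixture satisfies a weak Poincar\'e inequality with polynomial constants, although this component need not.

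\subsection{Related work: Langevin-based algorithms and wide neural networks}

The nonasymptotic study of Langevin algorithms for nonconvex learning goes back to \cite{RRT}. Taming was brought to this setting in \cite{TUSLA,LS}; see \cite{LMS} for recent progress on nonsmooth potentials. For shallow networks, mean-field Langevin dynamics converges globally at an exponential rate \cite{Chizat,NWS}, and \cite{CNZ,Wang} prove log-Sobolev inequalities that are uniform in the width. For three-layer networks in another mean-field parametrization, \cite{PN} proves global optimality under a convergence hypothesis.

The infinite-width Gibbs measures of deep networks have been described through kernels and tilted single-neuron laws \cite{DKM,LBP}. Our comparison measures are finite-width versions of these laws. First-order phase transitions in neural networks are studied in \cite{ZU,RSR}, and \cite{BR} shows that such a transition defeats simulated tempering for the Potts model.

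Several ingredients of the algorithm are known. Sampling from a mixture along a ladder of distributions is simulated tempering \cite{MP}, used here in its infinite-switch form \cite{MLLV}. The weights are estimated in stages, as in \cite{GLR}. Passing through smaller instances of a problem goes back to \cite{SJ}, and nested subnetworks are used for compression in \cite{Slim}. The proof uses weak Poincar\'e inequalities \cite{RW,HMRW} and the decomposition of a measure by a Gaussian channel \cite{Eldan,EM}.

\subsection{Our contributions}

\begin{itemize}
\item We give a polynomial-time sampler for the Gibbs measure of a deep mean-field network at every fixed temperature (Theorems \ref{thm:wpi} and \ref{thm:alg}). The loss may be nonconvex, and the number of iterations depends neither on the sample size nor on the geometry of the data. To our knowledge, this is the first such guarantee for more than one hidden layer.
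\item The optimal value of the entropy-regularized training problem converges at the rate $\log m/m$, uniformly over the data. The algorithm computes the limit, and returns a network whose risk is at most this limit, up to an error of the same order (Corollary \ref{cor:opt}).
\item For every number $L\ge2$ of hidden layers, we exhibit two data points on which the usual Langevin diffusion fails for a time $e^m$, with or without tempering (Theorem \ref{thm:slow}).
\end{itemize}

\section{New Algorithm: Nested POULA}

\subsection{Preliminaries and Assumptions}

The data are $(x_i,y_i)_{i\le n}$, with $x_i\in\mR^p$ and $|x_i|\le1$. The network has $L\ge1$ hidden layers of width $m$. Neuron $j$ of layer $l$ has a weight vector $w^l_j$, which includes its bias and lies in $\mR^{p+1}$ if $l=1$ and in $\mR^{m+1}$ otherwise. The output weights are $a_1,\dots,a_m$. Together they form $\theta\in\mR^d$, and $\gamma$ is the standard Gaussian measure on $\mR^d$.

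For $1\le k\le m$, the subnetwork of width $k$ is defined by $h_k^0(x)=(1,x)$ and
\begin{gather*}
z^l_{k,j}(x)=\ip{w^l_j}{h^{l-1}_k(x)},\qquad
h^l_k(x)=\Big(1,\frac{\phi(z^l_{k,1}(x))}{\sqrt k},\dots,\frac{\phi(z^l_{k,k}(x))}{\sqrt k},0,\dots,0\Big),\\
f_k(x)=\frac1k\sum_{j\le k}a_j\phi(z^L_{k,j}(x)),\qquad
R_k(\theta)=\frac1n\sum_{i\le n}\ell(f_k(x_i),y_i).
\end{gather*}
Fix $\beta>0$. Put $V_0=0$, $V_k=\beta kR_k$ and
\[
Z_k=\int e^{-V_k}\rd\gamma,\qquad\pi_k=Z_k^{-1}e^{-V_k}\gamma .
\]
Thus $\pi_0=\gamma$, and $Z_k$ does not depend on $m\ge k$. The target is $\pi_m$. It is the Gibbs measure of $u=R_m+|\theta|^2/(2\beta m)$ at inverse temperature $\beta m$.

\begin{assumption}\label{ass:phi}
The activation $\phi$ is $C^4$, and $\phi$ and its first four derivatives are bounded in absolute value by $B$.
\end{assumption}

\begin{assumption}\label{ass:loss}
Each $\ell(\cdot,y_i)$ is $C^2$ and nonnegative, with $\ell(0,y_i)\le B$ and $|\ell''(\cdot,y_i)|\le B$.
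\end{assumption}

Both assumptions are in force throughout. They allow the tanh, sigmoid and sine activations, the logistic loss, the squared loss with bounded labels, and nonconvex losses. They imply $|\ell'(0,y_i)|\le2B$.

The letters $C$ and $c$ denote positive constants that depend only on $(L,\beta,B)$ and may change from line to line. \emph{They do not depend on $n$, $p$, $m$ or the data.} Jensen's inequality gives
\begin{equation}\label{eq:Z}
e^{-Ck}\le Z_k\le1 .
\end{equation}
We write $\|\mu-\nu\|_{\rm TV}=\sup_E|\mu(E)-\nu(E)|$. Running times count arithmetic operations on real numbers, random draws, and evaluations of elementary functions and of $\phi,\phi',\ell,\ell'$.

\subsection{Mechanism of Nested POULA}

For positive weights $b=(b_0,\dots,b_k)$, define
\[
U_b=\frac{|\theta|^2}2-\log\sum_{s\le k}b_se^{-V_s},\qquad
p_s=\frac{b_se^{-V_s}}{\sum_{r\le k}b_re^{-V_r}},\qquad
G=\sum_{s\le k}p_s\nabla V_s .
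\]
Then $\nabla U_b=\theta+G$. The probability measure proportional to $e^{-U_b}$ is
\begin{equation}\label{eq:mix}
\Pi_b=\sum_{s\le k}\omega_s\pi_s,\qquad
\omega_s=\frac{b_sZ_s}{\sum_rb_rZ_r},\qquad\text{and}\qquad p_s\Pi_b=\omega_s\pi_s .
\end{equation}
The TheoPouLa update of \cite{LS}, with quadratic regularization, reads
\begin{equation}\label{eq:poula}
\begin{gathered}
\theta_{t+1}=\theta_t-\lambda H_\lambda(\theta_t)+\sqrt{2\lambda}\,\xi_{t+1},\\
H^{(i)}_\lambda=\frac{G^{(i)}}{1+\sqrt\lambda|G^{(i)}|}\Big(1+\frac{\sqrt\lambda}{\varepsilon_0+|G^{(i)}|}\Big)+\frac{\theta^{(i)}}{1+\sqrt\lambda}.
\end{gathered}
\end{equation}
Here the $\xi_t$ are independent with law $\gamma$, and $\varepsilon_0>0$ is arbitrary.

Fix an integer $N$. A \emph{run} starts from $\theta_0\sim\gamma$, makes $N^3$ steps of \eqref{eq:poula} with $\lambda=N^{-2}$, and returns the last iterate. Nested POULA starts with $b_0=1$ and proceeds as follows.
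\begin{enumerate}
\item For $k=1,\dots,m$: set $b_k=b_{k-1}$ and make $N$ independent runs with $(b_0,\dots,b_k)$. For each $s\le k$, let $\hat\omega_s$ be the average of $p_s$ over their outputs. Then replace every $b_s$ by $b_s/\hat\omega_s$.
\item Make $N$ further runs with the final weights, and accept each output $\theta$ with probability $p_m(\theta)$. Return the first accepted output $\hat\theta$, or $0$ if there is none.
\end{enumerate}

The intuition is as follows. A change of temperature alters the balance between loss and entropy, so it may move the mass abruptly from one phase to another. A change of width multiplies both by the same factor. The phases that matter at width $m$ therefore matter at every smaller width, while the barriers between them shrink. The algorithm moves between phases by passing through narrow networks.

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:wpi}
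For all $0\le k\le m$, all $\varepsilon\in(0,1/2]$ and every locally Lipschitz $g:\mR^d\to[-1,1]$,
\[
\int\big(g-\gamma(g)\big)^2\rd\pi_k\le\Big(\frac d\varepsilon\Big)^C\sum_{s=0}^k\int|\nabla g|^2\rd\pi_s+\varepsilon .
\]
\end{theorem}

\begin{theorem}\label{thm:alg}
There is $C=C(L,\beta,B)$ such that, for all $\varepsilon\in(0,1/2]$ and $N\ge(d/\varepsilon)^C$, the output of Nested POULA satisfies
\[
\|\mathcal L(\hat\theta)-\pi_m\|_{\rm TV}\le\varepsilon .
\]
With probability at least $1-\varepsilon$, the final weights satisfy $\frac14\le b_mZ_m/b_0\le4$. The algorithm makes $(m+1)N^4$ steps, each of which costs $O(nmd)$ operations.
\end{theorem}

The objective minimized by Langevin training is the entropy-regularized risk. By the Gibbs variational principle, its global minimum at width $k$ is
\[
F_k:=\min_\mu\Big\{\int R_k\,\rd\mu+\frac{\KL(\mu\|\gamma)}{\beta k}\Big\}=-\frac{\log Z_k}{\beta k}.
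\]

\begin{corollary}\label{cor:opt}
The limit $F_\infty=\lim_kF_k$ exists, and $|F_k-F_\infty|\le C\log(2k)/k$. In the setting of Theorem \ref{thm:alg}, with probability at least $1-3\varepsilon$,
\[
R_m(\hat\theta)\le F_\infty+\frac{C\log(2m/\varepsilon)}m,\qquad
\Big|\frac{\log(b_m/b_0)}{\beta m}-F_\infty\Big|\le\frac{C\log(2m)}m .
\]
In particular, $F_\infty$ can be computed to accuracy $\delta$, with probability at least $0.9$, in time polynomial in $n$, $p$ and $1/\delta$.
\end{corollary}

\begin{remark}
The exponent $C$ produced by the proof grows very quickly with $\beta$ and $L$. The results show that the problem is solvable in polynomial time; they do not give a practical choice of $N$.
\end{remark}

\section{Comparison with Other Langevin-based Algorithms}

The bounds of \cite{RRT,TUSLA,LS} apply to general objectives and to stochastic gradients, at a cost exponential in the dimension. Ours use full gradients and the layered structure of the network, and are polynomial. Theorem \ref{thm:slow} shows that a sharper contraction estimate for the unmodified diffusion could not give this improvement.

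The closest results on networks are \cite{CNZ,Wang}. Their constants are independent of the width, which is stronger than a polynomial bound, but their arguments rest on convexity of the energy in the law of the neurons. Theorem \ref{thm:alg} needs no convexity and allows several competing phases.

Other work treats regimes in which width makes the posterior simple. For a fixed data set, \cite{Hron} shows that a reparametrized posterior approaches the prior, and \cite{TJB} bounds the Poincar\'e constant of a deep network posterior by $\sigma^2+O(m^{-1/3})$. No width-independent bound of this kind holds for $\pi_m$ at large $\beta$, by Theorem \ref{thm:slow}. The log-concave coupling of \cite{MB} concerns one hidden layer with sufficiently many parameters relative to the data and the temperature. In \cite{Tsipory}, the training loss of Langevin dynamics is bounded for deep networks with a well-conditioned tangent kernel, without proving convergence to the Gibbs measure.

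In spirit, the closest result is the sampler of \cite{KLR} for Ising models with few large eigenvalues. There the difficult directions are read off from the interaction matrix. Here we prove that there are only boundedly many such directions (Lemma \ref{lem:few}), and the algorithm never has to find them.

\section{Toy Example}

Let $\phi=\tanh$, $\ell(t,y)=\log(1+e^{-ty})$ and $p=1$. Take the two data points $(\delta,1)$ and $(-\delta,-1)$. A \emph{tempered target} is any finite mixture of the measures proportional to $e^{-\beta'mR_m}\gamma$, $0\le\beta'\le\beta$. The measure $\pi_m$ is one example.

\begin{theorem}\label{thm:slow}
For each $L\ge2$ there are $\delta,\beta>0$ such that, as $m\to\infty$,
\[
\pi_m(R_m\le0.2)\to1\qquad\text{and}\qquad\inf_\Pi\ \inf_{t\le e^m}P\big(R_m(X_t)\ge0.6\big)\to1 .
\]
Here $\Pi$ ranges over tempered targets, and $X$ is the diffusion \eqref{eq:sde} with invariant measure $\Pi$ and $X_0\sim\gamma$.
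\end{theorem}

\begin{proof}
Put $\beta=11^{-L-1}/\delta$, with $\delta$ small enough that $\beta\ge10$. Let $W^l$ be the weight matrix of layer $l$ without the biases. Let $E$ be the set on which $|a|$ and all $\|W^l\|_\op$ are at most $10\sqrt m$, and let $E'$ be its closed neighbourhood of radius $1$. Gaussian concentration gives $\gamma(E^c)\le(L+1)e^{-32m}$.

On $E'$ we have $|f_m(\delta)-f_m(-\delta)|\le2\delta\,11^{L+1}$. Since $\ell(t,y)\ge\log2-ty/2$, it follows that
\[
R_m\ge\log2-\frac1{2\beta}\ge0.6\qquad\text{on }E'.
\]
Let $E_0=E\cap\{R_m\le\log2+1/(2\beta)\}$. Under $\gamma$ we have $f_m(\pm\delta)\to0$ in probability, so $\gamma(E_0)\to1$. The density $\varrho=\rd\Pi/\rd\gamma$ of any tempered target satisfies $\sup_{E'}\varrho\le e^m\inf_{E_0}\varrho$.

Let $\chi=\min\{\mathrm{dist}(\cdot,E),1\}$. By reversibility and the spectral theorem, the stationary diffusion satisfies $\mE_\Pi(\chi(X_t)-\chi(X_0))^2\le2t\int|\nabla\chi|^2\rd\Pi$. Hence, for $X_0\sim\gamma$,
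\[
P(X_0\in E_0,\ X_t\notin E')\le\frac{2t\,\Pi(E'\setminus E)}{\inf_{E_0}\varrho}\le2t(L+1)e^{-31m}.
\]
This proves the second claim.

For the first, let $r\ge1$ satisfy $r^2\delta\le1$. Shift $\gamma$ by adding $r$ to the entries of $W^1$ and $a$, $r/\sqrt m$ to those of $W^2$, and $1/\sqrt m$ to those of $W^3,\dots,W^L$. The shifted measure $\mu$ has $\KL(\mu\|\gamma)\le(3r^2+L)m/2$.

Let $\bar\phi_l=m^{-1}\sum_j\tanh z^l_{m,j}(\delta)$. Under $\mu$, given the lower layers, the $z^l_{m,j}(\delta)$ are i.i.d.\ Gaussian with variance in $[1,2]$. Their mean is $r\delta$ for $l=1$, $r\bar\phi_1$ for $l=2$, and $\bar\phi_{l-1}$ for $l\ge3$. Such a variable $z$ with mean $t\ge0$ has $\mE\tanh z\ge c_0\min\{t,1\}$, for an absolute $c_0>0$. By Hoeffding's inequality, $\bar\phi_L\ge c_1r^2\delta$ with probability tending to one, where $c_1>0$ depends only on $L$. Moreover $f_m(\delta)-r\bar\phi_L\to0$ in probability. The same holds at $-\delta$ with the signs reversed.

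Choose $r=(4/(c_1\delta))^{1/3}$, which is allowed for small $\delta$. Since $R_m$ is bounded in $L^2(\mu)$ uniformly in $m$, we get $\limsup_m\int R_m\rd\mu\le e^{-3}$. Also $(3r^2+L)/\beta=O(\delta^{1/3})$. Thus $F_m\le0.1$ for small $\delta$ and large $m$, and $\pi_m(R_m>0.2)\le e^{-0.2\beta m}/Z_m\le e^{-0.1\beta m}$.
\end{proof}

On this example, Nested POULA reaches risk at most $0.2$ in polynomial time.

\section{Overview of the Proofs}\label{sec:proofs}

We compare $\pi_k$ with networks whose neurons are conditionally independent. Such networks satisfy Poincar\'e inequalities, and consecutive widths overlap. The main step is Lemma \ref{lem:cover}. It shows that any set of non-negligible $\pi_k$-measure is charged by one of these networks, which moreover stays essentially within a polynomial factor of $\pi_s$ at every width $s\le k$.

\subsection{Auxiliary measures}

For $0\le l<L$, let $\mathcal H_l$ be the space of symmetric $n\times n$ matrices, and let $\mathcal H_L=\mR^n$. We give them the Euclidean norms
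\[
\|K\|^2=\frac1{n^2}\sum_{i,i'}K_{ii'}^2+\frac1n\sum_iK_{ii}^2,\qquad\|f\|^2=\frac1n\sum_if_i^2 .
\]
Inner products, gradients and covariances on $\mathcal H_l$ refer to these norms. We write $\|\cdot\|_\infty$ for the largest absolute entry.

For $(z,a)\in\mR^n\times\mR$, put $\sigma_l(z,a)=\phi(z)\phi(z)^\top$ if $l<L$, and $\sigma_L(z,a)=a\phi(z)$. At width $k$, the statistics of the layers are
\[
S_0=(\ip{x_i}{x_{i'}})_{i,i'},\qquad S_l=\frac1k\sum_{j\le k}\sigma_l\big((z^l_{k,j}(x_i))_{i\le n},a_j\big),\qquad S=(S_1,\dots,S_L).
\]
The width is omitted from this notation. We have $V_k=k\Phi_L(S_L)$, where $\Phi_L(f)=\frac\beta n\sum_i\ell(f_i,y_i)$. We regard $a_j$ as part of neuron $j$ of layer $L$.

For $K\succeq0$, let $\mathcal N_K=N(0,\mathbf1\mathbf1^\top+K)\otimes N(0,1)$. For $\alpha_l\in\mathcal H_l$, put
\[
A_l(\alpha_l,K)=-\log\int e^{-\ip{\alpha_l}{\sigma_l}}\rd\mathcal N_K .
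\]
Let $M_l(\alpha_l,K)$ and $\Sigma_l(\alpha_l,K)$ be the mean and covariance of $\sigma_l$ under the probability measure proportional to $e^{-\ip{\alpha_l}{\sigma_l}}\mathcal N_K$.

A \emph{field} is a tuple $\alpha=(\alpha_1,\dots,\alpha_L)$. It defines the \emph{tilted networks} $Q_0=\gamma$ and
\[
\frac{\rd Q_k}{\rd\gamma}=\exp\Big(k\sum_{l=1}^L\big[A_l(\alpha_l,S_{l-1})-\ip{\alpha_l}{S_l}\big]\Big).
\]
Integrating out the layers from the top shows that $Q_k$ is a probability measure. Given the lower layers, the neurons of layer $l$ are independent under $Q_k$. The first $k$ have the standard Gaussian law tilted by $e^{-\ip{\alpha_l}{\sigma_l}}$, and the others are standard Gaussian. Hence
\[
D_l:=S_l-M_l(\alpha_l,S_{l-1})
\]
is conditionally an average of $k$ i.i.d.\ centred vectors. Finally,
\begin{equation}\label{eq:rho}
\begin{gathered}
\rho_k:=\log\frac{\rd Q_k}{\rd\pi_k}=\log Z_k+k\Psi(S),\\
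\Psi(S):=\Phi_L(S_L)+\sum_{l=1}^L\big[A_l(\alpha_l,S_{l-1})-\ip{\alpha_l}{S_l}\big].
\end{gathered}
\end{equation}
The function $\Psi$ is the same at every width.

\subsection{Primary estimates}

In the next three lemmas the field satisfies $\|\alpha_l\|_\infty\le\kappa$, and the constants may also depend on $\kappa$. They are proved in Appendix \ref{app:lemmas}.

\begin{lemma}\label{lem:reg}
Fix $l$ and $\alpha_l$, and omit them from the notation. For each $K\succeq0$ there is a symmetric matrix $\nabla A(K)$ with $\|\nabla A(K)\|_\infty\le C$ such that, for all $K'\succeq0$,
\begin{gather*}
|A(K')-A(K)-\ip{\nabla A(K)}{K'-K}|\le C\|K'-K\|^2,\\
\|M(K')-M(K)\|+\|\Sigma(K')-\Sigma(K)\|_\op\le C\|K'-K\| .
\end{gather*}
Moreover, $\|M(K)\|_\infty+\operatorname{tr}\Sigma(K)\le C$.
\end{lemma}

\begin{lemma}\label{lem:conc}
\begin{enumerate}
\item[(i)] $\mE_{Q_k}\exp(ck\|D_l\|^2)\le2$ for all $k\ge1$ and all $l$.
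\item[(ii)] Given $\Gamma,r\ge1$, there are $\delta,C'>0$, depending also on $\Gamma$ and $r$, with the following property. For every $l$ and $K\succeq0$ there is an orthogonal projection $P$ on $\mathcal H_l$ with $\dim\ker P\le C'$ such that, for all $k\ge1$,
\[
\mE_{Q_k}\exp\Big(\Gamma k\min\{\|PD_l\|,r\}^2\,1_{\{\|S_{l-1}-K\|\le\delta\}}\Big)\le C' .
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:Q}
For every bounded locally Lipschitz $g$,
\[
\Var_{Q_k}(g)\le d^C\int|\nabla g|^2\rd Q_k .
\]
Moreover, $\int|\nabla\rho_k|^4\rd Q_k\le d^C$, and $\|Q_k-Q_{k+1}\|_{\rm TV}\le1-c$ for $k<m$.
\end{lemma}

By \eqref{eq:Z} and a Chernoff bound, we can fix $r_0=r_0(L,\beta,B)$ so that
\[
\mathcal G_k=\Big\{\sum_{j\le k}|a_j|\le r_0k\Big\}\qquad\text{satisfies}\qquad\pi_k(\mathcal G_k^c)\le e^{-k}.
\]
On $\mathcal G_k$ we have $\|S_l\|_\infty\le C$ for all $l$. For a probability measure $\mu$ on $\mathcal G_k$, let $\Cov_\mu$ be the covariance of $S$ at width $k$, as an operator on $\mathcal H_1\oplus\dots\oplus\mathcal H_L$. Put $v(\mu)=\operatorname{tr}\Cov_\mu$.

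The next lemma attaches a tilted network to $\mu$. Its first estimate holds at all widths simultaneously.

\begin{lemma}\label{lem:comp}
Let $k\ge1$, and let $\mu$ be a probability measure on $\mathcal G_k$ with $\KL(\mu\|\pi_k)<\infty$. There are a field with $\max_l\|\alpha_l\|_\infty\le C$ and a number $\psi$ such that
\begin{gather}
\mE_{Q_s}\exp\big(c(\rho_s-\log Z_s-s\psi)\big)\le2\quad\text{and}\quad\log Z_s+s\psi\ge-C\qquad(1\le s\le m),\label{eq:all}\\
\KL(\mu\|Q_k)+\log Z_k+k\psi\le\KL(\mu\|\pi_k)+Ck\,v(\mu).\label{eq:three}
\end{gather}
\end{lemma}

\begin{proof}
Put $K_l=\mE_\mu S_l$, so that $K_0=S_0$. We construct $\alpha_L,\dots,\alpha_1$ in this order. For $l<L$, once $\alpha_{l+1}$ is known, put $\Phi_l=A_{l+1}(\alpha_{l+1},\cdot)$ and let $\kappa_l$ be the constant given by Lemma \ref{lem:reg} for our bound on $\|\alpha_{l+1}\|_\infty$. Put
\[
\kappa_L=\beta B,\qquad\Lambda_L=4\kappa_L,\qquad\Lambda_l=4\big(\kappa_l+2\Lambda_{l+1}\kappa_l^2\big)\quad(1\le l<L).
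\]
Let $\alpha_l$ maximize the strongly concave function
\[
\alpha'\mapsto A_l(\alpha',K_{l-1})-\ip{\alpha'}{K_l}-\frac{\|\alpha'-\nabla\Phi_l(K_l)\|^2}{2\Lambda_l}.
\]
The gradient of $A_l$ in its first argument is $M_l$, so
\begin{equation}\label{eq:field}
\alpha_l=\nabla\Phi_l(K_l)+\Lambda_le_l,\qquad e_l:=M_l(\alpha_l,K_{l-1})-K_l .
\end{equation}

We check that $\|\alpha_l\|_\infty\le C$. For $l<L$ this follows from \eqref{eq:field}, since $\|e_l\|_\infty\le2B^2$. For $l=L$, concavity and $M_L(0,\cdot)=0$ give $\ip{\alpha_L}{M_L(\alpha_L,K_{L-1})}\le0$. Hence $\|\alpha_L\|\le\|\nabla\Phi_L(K_L)-\Lambda_LK_L\|\le C$. Under the tilted law, $\mE[a\mid z]=-\ip{\alpha_L}{\phi(z)}$. So $\|M_L\|_\infty\le C$, and \eqref{eq:field} bounds $\|\alpha_L\|_\infty$. All $\kappa_l$ and $\Lambda_l$ therefore depend only on $(L,\beta,B)$.

Put $\psi=\Psi(K_1,\dots,K_L)$. Consider the statistics at any width $s$, and let $u_l=S_l-K_l$, so that $u_0=0$. Taylor expansion and \eqref{eq:field} give
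\begin{equation}\label{eq:taylor}
\Big|\Psi(S)-\psi+\sum_l\Lambda_l\ip{e_l}{u_l}\Big|\le\sum_l\kappa_l\|u_l\|^2 .
\end{equation}
At width $k$ the $u_l$ are centred under $\mu$. Thus $\mE_\mu\rho_k\ge\log Z_k+k\psi-Ck\,v(\mu)$. Since $\KL(\mu\|Q_k)=\KL(\mu\|\pi_k)-\mE_\mu\rho_k$, this proves \eqref{eq:three}.

Next, Lemma \ref{lem:reg} gives $\|u_l-e_l\|\le\|D_l\|+\kappa_{l-1}\|u_{l-1}\|$, where $\kappa_0:=0$. Any two vectors satisfy $-\ip eu+\frac14\|u\|^2\le\|u-e\|^2$. Therefore
\[
-\Lambda_l\ip{e_l}{u_l}+\kappa_l\|u_l\|^2\le2\Lambda_l\|D_l\|^2+2\Lambda_l\kappa_{l-1}^2\|u_{l-1}\|^2-\Big(\frac{\Lambda_l}4-\kappa_l\Big)\|u_l\|^2 .
\]
When we sum over $l$, the terms in $u$ on the right cancel, by the choice of $\Lambda_l$. With \eqref{eq:rho} and \eqref{eq:taylor} we obtain the pointwise bound
\begin{equation}\label{eq:point}
\rho_s-\log Z_s-s\psi\le Cs\sum_l\|D_l\|^2 .
\end{equation}
Lemma \ref{lem:conc}(i) and H\"older's inequality give the first part of \eqref{eq:all}. The second follows from Jensen's inequality and $\mE_{Q_s}\rho_s=\KL(Q_s\|\pi_s)\ge0$.
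\end{proof}

The dimension of $S$ grows with $n$. We now show that a bounded number of directions accounts for a fixed share of its variance, up to an entropy term.

\begin{lemma}\label{lem:few}
For $\mu$ as in Lemma \ref{lem:comp},
\[
v(\mu)\le\frac{\KL(\mu\|\pi_k)}k+C\Big(\|\Cov_\mu\|_\op+\frac1k\Big).
\]
\end{lemma}

\begin{proof}
Keep the field and the notation of the previous proof. Put $J=\KL(\mu\|Q_k)$ and $v_l=\mE_\mu\|u_l\|^2$, so that $v_0=0$. On $\mathcal G_k$ we have $\|D_l\|\le r$ for a constant $r\ge1$.

Fix $\Gamma\ge1$ and apply Lemma \ref{lem:conc}(ii) with $K=K_{l-1}$. On $\{\|u_{l-1}\|\le\delta\}$ use the entropy inequality $\mE_\mu g\le J+\log\mE_{Q_k}e^g$, and on its complement use Markov's inequality. This gives
\[
\mE_\mu\|PD_l\|^2\le\frac{J+\log C'}{\Gamma k}+\frac{r^2}{\delta^2}v_{l-1}.
\]
The mean minimizes the mean squared distance, so
\[
\mE_\mu\|Pu_l\|^2\le\mE_\mu\|P(u_l-e_l)\|^2\le2\mE_\mu\|PD_l\|^2+Cv_{l-1}.
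\]
Also $\mE_\mu\|(I-P)u_l\|^2\le C'\|\Cov_\mu\|_\op$. Hence, with a constant $C_\Gamma$ that depends also on $\Gamma$,
\[
v_l\le\frac{2J}{\Gamma k}+C_\Gamma\Big(v_{l-1}+\|\Cov_\mu\|_\op+\frac1k\Big).
\]
By induction on $l$, for every $\eta\in(0,1]$ there is $C_\eta$ with
\[
v_l\le\eta J/k+C_\eta\big(\|\Cov_\mu\|_\op+1/k\big).
\]
Indeed, take $\Gamma=4/\eta$ and use the claim for $l-1$ with $\eta/(2C_\Gamma)$ in place of $\eta$.

By Lemma \ref{lem:comp}, $J\le\KL(\mu\|\pi_k)+C_0(1+k\,v(\mu))$ for a constant $C_0\ge1$. Take $\eta=1/(2LC_0)$, sum over $l$, and move $v(\mu)/2$ to the left.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $k\ge1$ and $\pi_k(E)\ge\varepsilon>0$. There are a field with $\max_l\|\alpha_l\|_\infty\le C$ and a number $\psi$ such that \eqref{eq:all} holds and
\begin{equation}\label{eq:cover}
Q_k(E)\ge\Big(\frac\varepsilon{2k}\Big)^C,\qquad\log Z_k+k\psi\le C\log\frac{2k}\varepsilon .
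\end{equation}
\end{lemma}

\begin{proof}
If $k<\log(2/\varepsilon)$, take $\alpha=0$, so that $Q_s=\gamma$ and $D_L=S_L$. Since $\Phi_L(S_L)\le C(1+\|S_L\|^2)$, the bound \eqref{eq:point} holds with a constant $\psi$, and it implies \eqref{eq:all} as before. Also $\gamma(E)\ge Z_k\varepsilon$, so \eqref{eq:cover} follows from \eqref{eq:Z}.

Otherwise let $\mu_0=\pi_k(\cdot\mid E\cap\mathcal G_k)$. Then $\KL(\mu_0\|\pi_k)\le\log(2/\varepsilon)$. Draw $\theta\sim\mu_0$ and observe $Y_\tau=\tau S(\theta)+B_\tau$, where $(B_\tau)$ is an independent standard Brownian motion in $\mathcal H_1\oplus\dots\oplus\mathcal H_L$. Let $\mu_\tau$ be the conditional law of $\theta$ given $Y_\tau$. Put $\bar v(\tau)=\mE\,v(\mu_\tau)$, and let $I(\tau)$ be the mutual information between $\theta$ and $Y_\tau$. For a bounded signal, the standard identities for this channel \cite{GSV,Eldan,EM} are
\[
I'(\tau)=\tfrac12\bar v(\tau),\qquad\bar v'(\tau)=-\mE\operatorname{tr}\big(\Cov_{\mu_\tau}^2\big),\qquad\mE\,\KL(\mu_\tau\|\pi_k)=\KL(\mu_0\|\pi_k)+I(\tau).
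\]
Apply Lemma \ref{lem:few} to $\mu_\tau$ and take expectations. For $\tau\le k$ we get
\[
\bar v(\tau)\le v_*+C\sqrt{-\bar v'(\tau)},\qquad v_*:=\frac{\log(2/\varepsilon)+I(k)+C}k .
\]
The function $\bar v$ is nonincreasing, and $(1/(\bar v-v_*))'\ge C^{-2}$ as long as $\bar v>v_*$. Hence $\bar v(\tau)\le v_*+C/\tau$. Since also $\bar v\le C$, integration gives $I(k)\le kv_*/2+C\log(2k)$. The right side contains $I(k)/2$, which we move to the left. It follows that
\[
I(k)+k\bar v(k)\le C\log(2k/\varepsilon).
\]
Some realization $\mu$ of $\mu_k$ therefore satisfies $\mu(E\cap\mathcal G_k)=1$ and $\KL(\mu\|\pi_k)+k\,v(\mu)\le C\log(2k/\varepsilon)$.

Apply Lemma \ref{lem:comp} to $\mu$. Both $\KL(\mu\|Q_k)$ and $\log Z_k+k\psi$ are at least $-C$, so by \eqref{eq:three} both are at most $C\log(2k/\varepsilon)$. Finally, $\mu(E)=1$ implies $\log(1/Q_k(E))\le\KL(\mu\|Q_k)$.
\end{proof}

\begin{lemma}\label{lem:free}
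There is $F_\infty\in[0,C]$ such that $|\log Z_k+\beta kF_\infty|\le C\log(2k)$ for all $k\ge1$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:cover} with $E=\mR^d$, $\varepsilon=1$ and $m\ge\max\{k,s\}$. For all $k,s\ge1$,
\[
\frac{\log Z_k}k-\frac{C\log(2k)}k\le-\psi\le\frac{\log Z_s}s+\frac Cs .
\]
Exchanging $k$ and $s$ shows that $(\log Z_k)/k$ is a Cauchy sequence. Let $s\to\infty$ in both inequalities, and use \eqref{eq:Z}.
\end{proof}

\subsection{Proofs of main results}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:wpi}}]
For $k=0$ use the Gaussian Poincar\'e inequality. Let $k\ge1$, and put
\[
\mathcal E=\sum_{s\le k}\int|\nabla g|^2\rd\pi_s,\qquad E=\{|g-\gamma(g)|>\varepsilon/2\}.
\]
If $\pi_k(E)<\varepsilon/8$, the left side of the theorem is at most $\varepsilon$. It is always at most $4$. So it suffices to show that $\pi_k(E)\ge\varepsilon/8$ implies $\mathcal E\ge(\varepsilon/d)^C$.

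Take the field given by Lemma \ref{lem:cover} for $E$. For $1\le s\le k$, Lemma \ref{lem:free} gives
\[
\log Z_s+s\psi\le\frac sk(\log Z_k+k\psi)+C\log(2k)\le C\log(d/\varepsilon).
\]
By \eqref{eq:all} and $\rho_0=0$, for every $T>0$ and $0\le s\le k$,
\[
Q_s(\rho_s\ge T)\le q:=\min\big\{1,(d/\varepsilon)^Ce^{-cT}\big\}.
\]
Let $\chi_s=\min\{1,(T+1-\rho_s)_+\}$. Where $\chi_s>0$, we have $\rd Q_s/\rd\pi_s\le e^{T+1}$. Lemma \ref{lem:Q} and the Cauchy--Schwarz inequality give
\begin{align*}
\Var_{Q_s}(g)&\le2\Var_{Q_s}(\chi_sg)+2q\\
&\le d^C\Big(e^T\mathcal E+\int_{\{\rho_s\ge T\}}|\nabla\rho_s|^2\rd Q_s\Big)+2q
\le d^C\big(e^T\mathcal E+\sqrt q\big)=:\Delta^2 .
\end{align*}
The measure $Q_s\wedge Q_{s+1}$ has mass at least $c$. Integrating the triangle inequality against it gives $c\,|Q_s(g)-Q_{s+1}(g)|\le2\Delta$. Since $Q_0=\gamma$,
\[
\frac\varepsilon2\,Q_k(E)\le\int|g-\gamma(g)|\,\rd Q_k\le Ck\Delta .
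\]
By \eqref{eq:cover}, this means that $e^T\mathcal E+\sqrt q\ge(\varepsilon/d)^{C_1}$, for a constant $C_1$ that does not depend on $T$. Take $T=C_2\log(d/\varepsilon)$, with $C_2$ so large that $\sqrt q\le\frac12(\varepsilon/d)^{C_1}$. Then $\mathcal E\ge\frac12(\varepsilon/d)^{C_1+C_2}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:alg}}]
Call a list of weights \emph{balanced} if the numbers $b_sZ_s$ are within a factor $4$ of each other. Lemma \ref{lem:free} gives $|\log(Z_k/Z_{k-1})|\le C\log(2k)$. So there is a constant $C_0$ such that
\begin{equation}\label{eq:weights}
\min_{s\le k}\omega_s\ge d^{-C_0}
\end{equation}
whenever $(b_0,\dots,b_k)$ is balanced, or $(b_0,\dots,b_{k-1})$ is balanced and $b_k=b_{k-1}$. We first show that, under \eqref{eq:weights}, one run returns a law within $\varepsilon':=\varepsilon d^{-C_0}/8$ of $\Pi_b$ in total variation.

\emph{Mixing.} Let $X$ solve \eqref{eq:sde} with $U=U_b$ and $X_0\sim\gamma$. Its drift is locally Lipschitz and its reversible measure is finite, so it does not explode. Let $\varrho_t$ be the density of $X_t$ with respect to $\Pi_b$. It is locally Lipschitz by parabolic regularity. Since $\gamma=\pi_0$, we have $\varrho_0\le d^{C_0}$, and hence $\varrho_t\le d^{C_0}$.

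Apply Theorem \ref{thm:wpi} to $d^{-C_0}\varrho_t$ at each width, and use \eqref{eq:weights}. For $\eta\in(0,1/2]$,
\[
\frac{\rd}{\rd t}\Var_{\Pi_b}(\varrho_t)=-2\int|\nabla\varrho_t|^2\rd\Pi_b\le-\Big(\frac\eta d\Big)^C\big(\Var_{\Pi_b}(\varrho_t)-\eta d^{2C_0}\big).
\]
Therefore $\Var_{\Pi_b}(\varrho_N)\le d^{2C_0}\big(\eta+e^{-N(\eta/d)^C}\big)$. Take $\eta=\varepsilon'^2d^{-2C_0}/2$. For $N\ge(d/\varepsilon)^C$ we obtain $\|\mathcal L(X_N)-\Pi_b\|_{\rm TV}\le\varepsilon'/2$.

\emph{Discretization.} The Hessian of $U_b$ is $I+\sum_sp_s\nabla^2V_s$ minus the covariance of $\nabla V_s$ under the weights $p_s$. Thus, uniformly in $b$,
\[
|\nabla U_b|+\|\nabla^2U_b\|_\op\le d^C(1+|\theta|)^C,\qquad|H_\lambda-\nabla U_b|\le\sqrt\lambda\big(|G|^2+\sqrt d+|\theta|\big).
\]
By \eqref{eq:Z}, $\mathcal L(X_t)\le d^{C_0}e^{Cm}\gamma$. Gaussian concentration then bounds each fixed moment of $|X_t|$ by a power of $d$, uniformly in $t$. In particular, $\mE|X_t-X_{t'}|^4\le d^C|t-t'|^2$ for $|t-t'|\le1$.

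Compare $X$ with the continuous interpolation of \eqref{eq:poula}. Girsanov's theorem, with localization and lower semicontinuity of relative entropy, gives
\[
\KL\big(\mathcal L(X_N)\,\|\,\mathcal L(\theta_{N^3})\big)\le\frac14\int_0^N\mE\big|\nabla U_b(X_t)-H_\lambda(X_{\lambda\lfloor t/\lambda\rfloor})\big|^2\rd t\le d^CN\lambda=\frac{d^C}N .
\]
Pinsker's inequality completes the claim about one run.

\emph{The weights.} Suppose that the weights are balanced before stage $k$. By \eqref{eq:mix}, the expectation of $p_s$ at the output of a run is within $\varepsilon'\le\omega_s/4$ of $\omega_s$. By Hoeffding's inequality, $\hat\omega_s/\omega_s\in[\frac12,2]$ for all $s\le k$, except with probability $2(m+1)\exp(-Nd^{-2C_0}/8)$. In that case the updated weights are balanced, because the new $b_sZ_s$ is proportional to $\omega_s/\hat\omega_s$. So the final weights are balanced with probability at least $1-\varepsilon/2$. As $Z_0=1$, this proves the claim on $b_mZ_m/b_0$.

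\emph{The output.} Suppose that the final weights are balanced. By \eqref{eq:mix}, the law of an accepted output is within $2\varepsilon'/\omega_m\le\varepsilon/4$ of $\pi_m$. The probability of no acceptance is at most $(1-\omega_m/2)^N\le\varepsilon/4$. The three errors add up to $\varepsilon$. Each step needs one forward and one backward pass for each width and each data point.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:opt}}]
The first claim is Lemma \ref{lem:free}. By the definition of $F_m$, we have $\pi_m(R_m>F_m+t)\le e^{-\beta mt}$. Take $t=\log(1/\varepsilon)/(\beta m)$ and apply Theorem \ref{thm:alg}. For the last claim, take $\varepsilon=1/30$ and $m=\lceil C\delta^{-2}\rceil$.
\end{proof}

\section{Conclusion and Discussion}

For deep networks in the mean-field scaling, the exponential dependence on the dimension is a true feature of the usual Langevin diffusion, but the Gibbs measure itself is tractable. At every fixed temperature it can be sampled in polynomial time by a polygonal Langevin algorithm that also varies the width.

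Three limitations remain. The activation must be bounded and smooth, so ReLU is not covered. The weights $p_s$ require a full pass over the data. Finally, the degree of the polynomial depends on $\beta$ and $L$, and we do not know whether this dependence can be confined to a prefactor.

\appendix

\section{Auxiliary Results}

\begin{lemma}\label{lem:aux}
Let $\zeta_1,\dots,\zeta_k$ be i.i.d.\ centred vectors in a Euclidean space, with average $\bar\zeta$, such that $\mE e^{c_0\|\zeta_1\|^2}\le2$. Let $0<\Gamma\le c_0k/4$ and $r\in(0,\infty]$. Suppose that
\begin{equation}\label{eq:mgf}
\mE e^{\ip u{\zeta_1}}\le e^{\|u\|^2/(32\Gamma)}\qquad\text{whenever }\|u\|\le8\Gamma r .
\end{equation}
Then $\mE\exp(\Gamma k\min\{\|\bar\zeta\|,r\}^2)\le2^{2\Gamma/c_0}$.
\end{lemma}

\begin{proof}
Let $\varphi(t)=t^2$ for $t\le r$ and $\varphi(t)=2rt-r^2$ for $t>r$. Put $F(u)=\Gamma k\,\varphi(\|u\|/k)$. Then $\nabla F$ is $(2\Gamma/k)$-Lipschitz, $\|\nabla F\|\le2\Gamma r$, and $\|\nabla F\|^2\le4\Gamma F/k$. For $t\in[1,2]$, the Cauchy--Schwarz inequality, \eqref{eq:mgf} and Jensen's inequality give
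\[
\mE e^{tF(u+\zeta_1)}\le e^{tF(u)}\Big(\mE e^{2t\ip{\nabla F(u)}{\zeta_1}}\,\mE e^{4\Gamma\|\zeta_1\|^2/k}\Big)^{1/2}\le2^{2\Gamma/(c_0k)}e^{(t+1/k)F(u)} .
\]
Use this to integrate out $\zeta_k,\dots,\zeta_1$ in turn, starting from $t=1$. As $F(0)=0$, we get $\mE e^{F(k\bar\zeta)}\le2^{2\Gamma/c_0}$.
\end{proof}

\section{Proofs of Lemmas in Section \ref{sec:proofs}}\label{app:lemmas}

Write $T=\ip{\alpha_l}{\sigma_l}$. Then $|T|\le C$ for $l<L$, and $|T|\le C|a|$ for $l=L$. So the normalizing constant of a tilted neuron lies in $[c,C]$, and its density with respect to the Gaussian law is at most $Ce^{C|a|}$.

\begin{proof}[\textbf{Proof of Lemma \ref{lem:reg}}]
The bounds on $M$ and $\operatorname{tr}\Sigma$ follow from the density bound. Put $\Delta=K'-K$ and $\mathcal D=\frac12\sum_{i,i'}\Delta_{ii'}\partial_i\partial_{i'}$, where $\partial_i=\partial/\partial z_i$. The Gaussian interpolation formula, which also holds for singular covariances, is
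\begin{equation}\label{eq:interp}
\frac{\rd}{\rd t}\int g\,\rd\mathcal N_{K+t\Delta}=\int\mathcal Dg\,\rd\mathcal N_{K+t\Delta},\qquad0\le t\le1 .
\end{equation}

For a partition $\mathcal P$ of $\{1,\dots,q\}$, let $\nu_{\mathcal P}$ be the uniform distribution on those tuples in $\{1,\dots,n\}^q$ that are constant on each block. Under $\nu_{\mathcal P}$, any two coordinates are uniform and are either independent or equal. Hence
\begin{equation}\label{eq:pairs}
\mE_{\nu_{\mathcal P}}\Delta_{i_ri_{r'}}^2\le\|\Delta\|^2\qquad(r,r'\le q).
\end{equation}
The function $T$ is a sum of terms in one coordinate of $z$, with coefficients $O(n^{-1})$, and terms in two coordinates, with coefficients $O(n^{-2})$. For $q\le4$ the chain rule therefore gives
\begin{equation}\label{eq:deriv}
|\partial_{i_1}\cdots\partial_{i_q}e^{-T}|\le Ce^{C|a|}\sum_{\mathcal P}\nu_{\mathcal P}(i_1,\dots,i_q).
\end{equation}

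For $q=2$ the sum is $n^{-2}+n^{-1}1_{\{i_1=i_2\}}$, which is the weight in the inner product of $\mathcal H_{l-1}$. So the derivative of $A(K+t\Delta)$ at $t=0$ has the form $\ip{\nabla A(K)}\Delta$, with $\|\nabla A(K)\|_\infty\le C$. By \eqref{eq:pairs}, \eqref{eq:deriv} and the Cauchy--Schwarz inequality,
\[
|\mathcal De^{-T}|\le Ce^{C|a|}\|\Delta\|,\qquad|\mathcal D^2e^{-T}|\le Ce^{C|a|}\|\Delta\|^2 .
\]
Applying \eqref{eq:interp} twice, we see that the second derivative of $A(K+t\Delta)$ is bounded by $C\|\Delta\|^2$. This proves the first estimate.

An entry of $\sigma_l$ or of $\sigma_l\otimes\sigma_l$ has the form $g=a^r\prod_{i\in\mathcal I}\phi(z_i)$, where $r\le2$ and $\mathcal I$ is a list of at most four indices. By the product rule and \eqref{eq:deriv},
\[
|\mathcal D(ge^{-T})|\le Ce^{C|a|}\Big(\|\Delta\|+\sum_{i\in\mathcal I}\frac1n\sum_{i'\le n}|\Delta_{ii'}|+\sum_{i,i'\in\mathcal I}|\Delta_{ii'}|\Big).
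\]
The squared norms of $\mathcal H_l$ and $\mathcal H_l\otimes\mathcal H_l$ are sums of at most four expectations under measures $\nu_{\mathcal P}$. By \eqref{eq:pairs}, the bracket, viewed as a function of $\mathcal I$, has norm at most $C\|\Delta\|$. So the first and second moments of $\sigma_l$ are Lipschitz in $K$, the latter in Hilbert--Schmidt norm. This proves the second estimate.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:conc}}]
Condition on the lower layers. Then $D_l$ is the average of i.i.d.\ centred vectors $\zeta_j$ with covariance $\Sigma_l(\alpha_l,S_{l-1})$. The density bound gives $\mE e^{c_0\|\zeta_1\|^2}\le2$ for a constant $c_0$. Hence $\mE e^{\ip u{\zeta_1}}\le e^{C\|u\|^2}$ for all $u$. Lemma \ref{lem:aux}, with $r=\infty$ and a small constant $\Gamma$, proves (i).

For (ii), let $P$ project onto the eigenvectors of $\Sigma_l(\alpha_l,K)$ with eigenvalue at most $\delta$. The trace bound gives $\dim\ker P\le C/\delta$. Suppose that $\|S_{l-1}-K\|\le\delta$. By Lemma \ref{lem:reg}, the covariance of $P\zeta_1$ then has operator norm at most $C\delta$. For $\|u\|\le8\Gamma r$, Taylor's formula and the Cauchy--Schwarz inequality give
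\[
\mE e^{\ip u{P\zeta_1}}\le1+\big(\mE\ip u{P\zeta_1}^2\big)^{1/2}\Big(\|u\|^2\,\mE\big[\|\zeta_1\|^2e^{16\Gamma r\|\zeta_1\|}\big]\Big)^{1/2}\le1+C_{\Gamma,r}\sqrt\delta\,\|u\|^2 .
\]
Choose $\delta$ so small that \eqref{eq:mgf} holds for $P\zeta_1$. If $k\ge4\Gamma/c_0$, apply Lemma \ref{lem:aux}. Otherwise the expectation in (ii) is at most $\exp(4\Gamma^2r^2/c_0)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:Q}}]
\emph{Poincar\'e inequality.} Let $\vartheta_l$ be the block of parameters of layer $l$. Given $\vartheta_{<l}$, each neuron of layer $l$ has Poincar\'e constant at most $C$. For $l<L$ this holds because its law is a bounded perturbation of a Gaussian. For $l=L$, write $T=a\,t(w)$, where $t$ is bounded and $C$-Lipschitz. Then $w$ has a Gaussian law tilted by $e^{t^2/2}$, and $a=\xi-t(w)$ for an independent standard Gaussian $\xi$. So the law of $(w,a)$ is a Lipschitz image of a bounded perturbation of a Gaussian. By tensorization, the conditional law of $\vartheta_l$ has Poincar\'e constant at most $C$.

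By approximation, we may assume that $g\in C_c^1$. Put $g_l=\mE[g\mid\vartheta_{\le l}]$ and $\mathcal V_l=\mE\Var(g\mid\vartheta_{\le l})$. Let $q_l$ be the conditional density of $\vartheta_{>l}$ given $\vartheta_{\le l}$. Then
\[
\nabla_{\vartheta_l}g_l=\mE[\nabla_{\vartheta_l}g\mid\vartheta_{\le l}]+\Cov\big(g,\nabla_{\vartheta_l}\log q_l\mid\vartheta_{\le l}\big).
\]
All feature vectors $h^l_k(x)$ are bounded, so the chain rule gives $|\nabla_{\vartheta_l}\log q_l|\le d^C(1+|\vartheta_{>l}|)^C$. By the density bound for single neurons, the conditional second moment of this quantity is at most $d^C$, uniformly in $\vartheta_{\le l}$. Therefore
\[
\mathcal V_{l-1}\le\mathcal V_l+C\,\mE|\nabla_{\vartheta_l}g_l|^2\le d^C\mathcal V_l+C\,\mE|\nabla g|^2 .
\]
Iterating from $\mathcal V_L=0$ bounds $\mathcal V_0=\Var_{Q_k}(g)$. Similarly $|\nabla\rho_k|\le d^C(1+|\theta|)^C$, which gives the fourth moment bound.

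\emph{Overlap.} Put $\Delta_l=n^{-1}\sum_i|h^l_k(x_i)-h^l_{k+1}(x_i)|^2$ for $k\ge1$, so that $\Delta_0=0$. The density bound gives $\mE_{Q_k}[\ip{w^l_j}u^2\mid\vartheta_{<l}]\le C|u|^2$ for every $u$. As $\phi$ is bounded and Lipschitz,
\[
\mE_{Q_k}\Delta_l\le C/k+C\,\mE_{Q_k}\Delta_{l-1},\qquad\text{and so}\qquad\mE_{Q_k}\Delta_l\le C/k .
\]
Fix $\vartheta_{<l}$ and a neuron $j\le k$ of layer $l$. Its conditional laws under $Q_k$ and $Q_{k+1}$ are Gaussians tilted by potentials $T$ and $T'$ with
\[
|T-T'|\le\frac{C(1+|a|)}n\sum_i\big|\ip w{h^{l-1}_k(x_i)-h^{l-1}_{k+1}(x_i)}\big| .
\]
Their relative entropy is $\int_0^1(1-t)\Var_t(T-T')\,\rd t$, where the variance is taken under the tilt by $(1-t)T+tT'$. This tilt obeys the same density bound, so the relative entropy is at most $C\Delta_{l-1}$. Neuron $k+1$ contributes at most $C$, and the remaining neurons contribute nothing.

The chain rule for relative entropy now gives $\KL(Q_k\|Q_{k+1})\le C$. This also holds for $k=0$, where only the new neurons contribute. The Bretagnolle--Huber inequality $1-\|Q-Q'\|_{\rm TV}\ge\frac12e^{-\KL(Q\|Q')}$ completes the proof.
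\end{proof}

\end{document}
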